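# A Short Proof of the Variance Bound for Complex `TensorSketch` via Parseval's Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex `TensorSketch` is the polynomial kernel sketch of Pham & Pagh (2013) with its random signs replaced by random fourth roots of unity. The main theorem of Anonymous (n.d.) states that it is unbiased, runs in input-sparsity time, and has variance at most $(2^p-1)/D$ on unit vectors, where $p$ is the degree and $D$ is the sketch dimension. The theorem also gives a finer, input-dependent bound. Existing proofs expand the second moment over four multi-indices and compare it with that of a second, unhashed sketch. In this work, we give a short direct proof. By Parseval's identity, the estimator is an average of $D$ terms, one per frequency, and a single orthogonality computation shows that these terms are uncorrelated. The argument proves the whole theorem, needs only limited independence, and shows that the finer bound is an equality for all real inputs.

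## 1 Introduction

The polynomial kernel $\langle \mathbf{x},\mathbf{y}\rangle^p$ is the inner product of $\mathbf{x}^{\otimes p}$ and $\mathbf{y}^{\otimes p}$, two vectors of dimension $d^p$. `TensorSketch` (Pagh, 2013; Pham & Pagh, 2013) compresses them to dimension $D$ without forming them. It computes $p$ independent `CountSketch`es of the input (Charikar et al., 2004) and multiplies their Fourier transforms. The standard variance bound for unit vectors is $(3^p-1)/D$ (Pham & Pagh, 2025).

The paper *Variance Reduction in Sketching Algorithms via Complex Random Variables* (Anonymous, n.d.), which we call the source paper, draws the signs from the fourth roots of unity. Its main result, Theorem 3, is that the resulting estimator is unbiased, keeps the running time of `TensorSketch`, and has variance at most

$$\frac1D\left(\Big(\langle \mathbf{x},\mathbf{y}\rangle^2+\|\mathbf{x}\|_2^2\|\mathbf{y}\|_2^2-\sum_{i}x_i^2y_i^2\Big)^p-\langle \mathbf{x},\mathbf{y}\rangle^{2p}\right)\;\le\;\frac{2^p-1}{D}\|\mathbf{x}\|_2^{2p}\|\mathbf{y}\|_2^{2p}. \tag{1}$$

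The sketch and this statement belong to the source paper. We contribute the following.

- **A short proof.** We derive the theorem from one moment identity for a single `CountSketch`, raised to the power $p$ (Lemma 1 and Theorem 2). No multi-indices, composite hash functions or comparison sketches are needed.
- **The exact variance.** The same lines show that the variance equals the left side of (1). They use only 2-wise independent buckets and 4-wise independent signs.

**Intuition behind the proof:** Each coordinate of `TensorSketch` is a convolution, which entangles the $p$ hash functions. Each Fourier coordinate is simply a product of $p$ independent factors. We therefore stay in the Fourier domain, where every expectation we need is the $p$-th power of an expectation for $p=1$.

**Implications:** The left side of (1) is also the variance of the dense complex Rademacher sketch of Wacker et al. (2024), and the proof explains why. The dense estimator averages $D$ independent terms. The hashed estimator averages $D$ uncorrelated terms, each with the same variance as a dense term.

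**Organization of the paper:** Section 2 describes the earlier proofs and Section 3 fixes notation. Sections 4.1 and 4.2 contain the proof. Section 4.3 shows that the source paper's separate bound for the recursive sketch does not hold as stated. Section 5 concludes.

## 2 Related Work

Avron et al. (2014, Lemma 2) and Pham & Pagh (2025, Theorem 9) bound the variance of real `TensorSketch` by treating it as a `CountSketch` on $[d]^p$ with composite hash and sign functions. Pham & Pagh reduce the problem to a moment bound for products of AMS sketches, following Braverman et al. (2010).

The source paper adapts this route to complex signs in four steps:

1. Expand the second moment over four multi-indices.
2. Bound each joint collision probability by $1/D$ and pass to absolute values.
3. Restore the diagonal terms to obtain a product of AMS sketches.
4. Evaluate that product by a case analysis of index pairings.

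The reduction to AMS sketches is also used by Sharma et al. (2026, Theorem 2 and Lemma 4), who study the real part of the estimator, and by Khan et al. (2026, Theorem 19 and Lemma 20). These are the closest proofs we know. Our proof replaces steps 1–3 by Parseval's identity, and step 4 by an orthonormality check.

Avoiding step 2 also closes a gap. Equation (38) of the source paper evaluates a sum with coefficients $|x_i|,|y_j|$ as if they were $x_i,y_j$. For $\mathbf{x}=(1,1)$ and $\mathbf{y}=(1,-1)$, its two sides are $6^p$ and $2^p$. That route therefore gives (1) with $\sum_i|x_iy_i|$ in place of $\langle\mathbf{x},\mathbf{y}\rangle$. This suffices for the constant $2^p-1$, but it does not give the finer bound for all inputs.

Our ingredients are standard. The Fourier form of the sketch is due to Pagh (2013). Ahle et al. (2020, Lemma 43) use its zero frequency to prove a lower bound. Heddes et al. (2026) design estimators in the Fourier domain and bound their variance by reduction to `TensorSketch`. Orthogonality of products of signs underlies the variance calculation of Alon et al. (1999), and the gain from $3^p$ to $2^p$ for dense complex sketches is due to Wacker et al. (2023; 2024). The step we have not found in earlier work is that the contributions of distinct frequencies are uncorrelated.

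## 3 Preliminaries

**Notation:** We write $[d]=\{1,\dots,d\}$ and index buckets and frequencies by $\mathbb{Z}_D$, the integers modulo $D$. Let $\omega=\sqrt{-1}$ and $\zeta=e^{-2\pi\omega/D}$. The entrywise product is $\circ$, the indicator is $\mathbf{1}[\cdot]$, and $\mathrm{nnz}(\mathbf{x})$ counts nonzero entries. For complex random variables, $\mathrm{Cov}[U,V]=\mathbb{E}[U\overline V]-\mathbb{E}[U]\,\overline{\mathbb{E}[V]}$ and $\mathrm{Var}[U]=\mathrm{Cov}[U,U]$. Orthonormality refers to the inner product $\mathbb{E}[U\overline V]$.

**Definition 1** ($k$-wise independence)**.** A random function is *$k$-wise independent* if its values at any $k$ or fewer distinct points are independent and uniform on its range.

**Definition 2** (Discrete Fourier transform)**.** For $\mathbf{z}\in\mathbb{C}^D$ and $t\in\mathbb{Z}_D$, let $\mathrm{FFT}(\mathbf{z})_t=\sum_j\zeta^{tj}z_j$. We use the geometric sum and its consequence, Parseval's identity:

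$$\frac1D\sum_{j\in\mathbb{Z}_D}\zeta^{tj}=\mathbf{1}[t=0],\qquad \mathbf{z}^\top\overline{\mathbf{w}}=\frac1D\sum_{t\in\mathbb{Z}_D}\mathrm{FFT}(\mathbf{z})_t\,\overline{\mathrm{FFT}(\mathbf{w})_t}. \tag{2}$$

## 4 Analysis of Complex Sketches in the Fourier Domain

### 4.1 Complex `CountSketch`

This subsection contains the only moment computation in the proof.

**Definition 3** (Complex `CountSketch`)**.** Let $h:[d]\to\mathbb{Z}_D$ be 2-wise independent. Let $s:[d]\to\{1,\omega,\omega^2,\omega^3\}$ be 4-wise independent and independent of $h$. The matrix $\mathbf{C}\in\mathbb{C}^{D\times d}$ is given by $(\mathbf{Cx})_j=\sum_{i:\,h(i)=j}s(i)x_i$.

The fully independent functions of the source paper are a special case.

**Lemma 1** (Two frequencies of Complex `CountSketch`)**.** *For $\mathbf{x},\mathbf{y}\in\mathbb{C}^d$, put*

$$a=\sum_i x_i\overline{y_i},\qquad b=\sum_{i\ne j}|x_i|^2|y_j|^2,\qquad Z(t)=\mathrm{FFT}(\mathbf{Cx})_t\,\overline{\mathrm{FFT}(\mathbf{Cy})_t}.$$

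*Then, for all $t,u\in\mathbb{Z}_D$,*

$$\mathbb{E}[Z(t)]=a,\qquad \mathbb{E}\big[Z(t)\overline{Z(u)}\big]=|a|^2+b\,\mathbf{1}[t=u].$$

*Proof.* We expand $Z(t)$ in an orthonormal family and read off its moments. Since $\mathrm{FFT}(\mathbf{Cx})_t=\sum_i x_i\,s(i)\,\zeta^{t h(i)}$,

$$Z(t)=a+\sum_{i\ne j}x_i\overline{y_j}\;\zeta^{t(h(i)-h(j))}\;s(i)\overline{s(j)}. \tag{3}$$

The constant $1$ and the variables $s(i)\overline{s(j)}$ with $i\ne j$ are orthonormal. Indeed, each of these variables has mean zero, so it remains to evaluate $\mathbb{E}\big[s(i)\overline{s(j)}\;\overline{s(k)}s(l)\big]$ for $i\neq j$ and $k\ne l$.

- If $k\ne i$, then $s(i)$ occurs only unconjugated, to the power 1 or 2. The expectation vanishes because $\mathbb{E}[s(i)]=\mathbb{E}[s(i)^2]=0$.
- If $k=i$, the expectation is $\mathbb{E}\big[\overline{s(j)}s(l)\big]=\mathbf{1}[j=l]$.

Averaging first over $s$ and then over $h$, we get $\mathbb{E}[Z(t)]=a$ and

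$$\mathbb{E}\big[Z(t)\overline{Z(u)}\big]=|a|^2+\sum_{i\ne j}|x_i|^2|y_j|^2\;\mathbb{E}\big[\zeta^{(t-u)(h(i)-h(j))}\big].$$

The difference $h(i)-h(j)$ is uniform on $\mathbb{Z}_D$, so the last expectation is $\mathbf{1}[t=u]$ by (2). □

### 4.2 Complex `TensorSketch`

We now recall the sketch and prove Theorem 3 of the source paper, with equality in its first variance bound.

**Definition 4** (Complex `TensorSketch`; Anonymous, n.d., Definition 4.2)**.** Given independent Complex `CountSketch` matrices $\mathbf{C}_1,\dots,\mathbf{C}_p$, the sketch and the kernel estimator are

$$\mathbf{C}\mathbf{x}^{\otimes p}=\mathrm{FFT}^{-1}\big(\mathrm{FFT}(\mathbf{C}_1\mathbf{x})\circ\cdots\circ\mathrm{FFT}(\mathbf{C}_p\mathbf{x})\big),\qquad \hat k_C(\mathbf{x},\mathbf{y})=(\mathbf{C}\mathbf{x}^{\otimes p})^\top\,\overline{\mathbf{C}\mathbf{y}^{\otimes p}}.$$

**Theorem 2** (Mean, exact variance, and sketching time)**.** *For all $\mathbf{x},\mathbf{y}\in\mathbb{R}^d$ and all integers $p\ge1$,*

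$$\begin{aligned}
\mathbb{E}\big[\hat k_C(\mathbf{x},\mathbf{y})\big]&=\langle\mathbf{x},\mathbf{y}\rangle^p,\\
\mathrm{Var}\big[\hat k_C(\mathbf{x},\mathbf{y})\big]&=\frac1D\left(\Big(\langle \mathbf{x},\mathbf{y}\rangle^2+\|\mathbf{x}\|_2^2\|\mathbf{y}\|_2^2-\sum_{i=1}^d x_i^2y_i^2\Big)^p-\langle \mathbf{x},\mathbf{y}\rangle^{2p}\right)\\
&\le\frac{2^p-1}{D}\,\|\mathbf{x}\|_2^{2p}\|\mathbf{y}\|_2^{2p}.
\end{aligned}$$

*Computing $\mathbf{C}\mathbf{x}^{\otimes p}$ takes $O(p(\mathrm{nnz}(\mathbf{x})+D\log D))$ time, and likewise for $\mathbf{y}$.*

*Proof.* We write the estimator as an average over frequencies and apply Lemma 1 to each factor. Here $a=\langle\mathbf{x},\mathbf{y}\rangle$ and $b=\|\mathbf{x}\|_2^2\|\mathbf{y}\|_2^2-\sum_ix_i^2y_i^2$. Let $Z_r(t)$ be the variable of Lemma 1 for $\mathbf{C}_r$. Parseval's identity gives

$$\hat k_C(\mathbf{x},\mathbf{y})=\frac1D\sum_{t\in\mathbb{Z}_D}K_t,\qquad K_t=\prod_{r=1}^pZ_r(t). \tag{4}$$

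**Expectation:** The $p$ sketches are independent, so $\mathbb{E}[K_t]=a^p$ for every $t$. Hence $\mathbb{E}[\hat k_C(\mathbf{x},\mathbf{y})]=a^p$.

**Variance:** By the same independence,

$$\mathrm{Cov}[K_t,K_u]=\big(a^2+b\,\mathbf{1}[t=u]\big)^p-a^{2p},$$

which is zero for $t\ne u$. Therefore

$$\mathrm{Var}\big[\hat k_C(\mathbf{x},\mathbf{y})\big]=\frac{(a^2+b)^p-a^{2p}}{D}=\frac1D\sum_{k=1}^p\binom pk a^{2(p-k)}b^k\le\frac{2^p-1}{D}\|\mathbf{x}\|_2^{2p}\|\mathbf{y}\|_2^{2p},$$

since both $a^2$ and $b$ lie in $[0,\|\mathbf{x}\|_2^2\|\mathbf{y}\|_2^2]$, the former by Cauchy–Schwarz.

**Sketching time:** As usual, arithmetic operations and hash evaluations have unit cost. Each $\mathbf{C}_r\mathbf{x}$ needs one update per nonzero entry of $\mathbf{x}$. The $p+1$ transforms and the entrywise products cost $O(pD\log D)$. □

The proof of the main theorem is now complete. The rest of the section records by-products.

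**Remark 3** (Degree one and sharpness)**.** At $p=1$ the variance is $b/D$, which is Theorem 1 of the source paper. For $\mathbf{x}=\mathbf{y}=d^{-1/2}(1,\dots,1)$ the variance is $((2-1/d)^p-1)/D$. Thus $2^p-1$ is the best constant that is independent of $d$.

**Remark 4** (Comparison with real `TensorSketch`)**.** With 4-wise independent signs in $\{-1,1\}$, the orthonormal family consists of $1$ and the $s(i)s(j)$ with $i<j$. The coefficient of $s(i)s(j)$ in (3) is $x_iy_j\zeta^{t\delta}+x_jy_i\zeta^{-t\delta}$, where $\delta=h(i)-h(j)$. Hence

$$\mathbb{E}\big[Z(t)\overline{Z(u)}\big]=a^2+b\,\mathbf{1}[t=u]+c\,\mathbf{1}[t=-u],\qquad c=\langle\mathbf{x},\mathbf{y}\rangle^2-\sum_ix_i^2y_i^2.$$

Put $f(v)=(a^2+v)^p-a^{2p}$. Exactly $g=\gcd(2,D)$ frequencies satisfy $t=-t$, so summing the covariances in (4) gives

$$\mathrm{Var}_{\text{real}}=\frac{g\,f(b+c)+(D-g)\big(f(b)+f(c)\big)}{D^2},\qquad \mathrm{Var}_{\text{complex}}=\frac{f(b)}{D}.$$

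The function $f$ is increasing on $[0,\infty)$ and $f(0)=0$. Thus $\mathrm{Var}_{\text{complex}}\le\mathrm{Var}_{\text{real}}$ whenever $c\ge0$, as asserted in Remark 5 of the source paper. The condition cannot be dropped: at $p=1$ the difference $\mathrm{Var}_{\text{real}}-\mathrm{Var}_{\text{complex}}$ is $c/D$, which is negative for $\mathbf{x}=(1,1)$ and $\mathbf{y}=(1,-1)$.

### 4.3 Complex `Recursive TensorSketch`

Theorem 7 of the source paper concerns a different estimator, the complex version of the tree sketch of Ahle et al. (2020). It claims variance at most $2/D$ on unit vectors. We do not reprove that claim, because Lemma 1 shows that it fails already at $p=2$.

In degree two, the recursive sketch first forms $\mathbf{v}_1=\mathbf{T}_1\mathbf{x}$ and $\mathbf{v}_2=\mathbf{T}_2\mathbf{x}$. It then outputs $\mathrm{FFT}^{-1}(\mathrm{FFT}(\mathbf{C}_1\mathbf{v}_1)\circ\mathrm{FFT}(\mathbf{C}_2\mathbf{v}_2))$. The four matrices are independent Complex `CountSketch`es with $D$ rows, and the estimator $\hat k=\hat k(\mathbf{x},\mathbf{x})$ is the squared norm of the output.

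**Proposition 5.** *For the unit vector $\mathbf{x}=\frac12(1,1,1,1)$ and every $D$, we have $\mathrm{Var}[\hat k]\ge\frac{33}{16D}>\frac2D$.*

*Proof.* Here $a=1$ and $b=3/4$. Put $A_r=\|\mathbf{v}_r\|_2^2$ and $B_r=\sum_{k\ne l}|(\mathbf{v}_r)_k|^2|(\mathbf{v}_r)_l|^2$. By Lemma 1 and Parseval's identity, conditionally on $\mathbf{v}_1,\mathbf{v}_2$ the estimator has mean $A_1A_2$ and second moment

$$\Big(1-\frac1D\Big)A_1^2A_2^2+\frac1D(A_1^2+B_1)(A_2^2+B_2).$$

Theorem 2 with $p=1$ gives $\mathbb{E}[A_r]=1$ and $\mathbb{E}[A_r^2]=1+b/D$. Distinct buckets of $\mathbf{T}_r$ involve disjoint sets of signs, so

$$\mathbb{E}[B_r]=\sum_{i\ne j}x_i^2x_j^2\,\Pr[h(i)\ne h(j)]=b\Big(1-\frac1D\Big).$$

Since $\mathbf{v}_1$ and $\mathbf{v}_2$ are independent, $\mathbb{E}[\hat k]=1$ and

$$\mathrm{Var}[\hat k]=\Big(1-\frac1D\Big)\Big(1+\frac bD\Big)^2+\frac{(1+b)^2}{D}-1\;\ge\;\frac{(1+b)^2-1}{D}=\frac{33}{16D}.\qquad\square$$

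For a variance bound on the complex recursive sketch that grows polynomially with $p$, see Khan et al. (2026).

## 5 Conclusion

The Complex `TensorSketch` estimator is an average of $D$ uncorrelated terms, each a product of $p$ independent factors. Its mean, its exact variance and the $(2^p-1)/D$ bound all follow from the moments of one factor.

Two questions lie outside this argument:

- The terms $K_t$ need not be independent, and we have computed only second moments. We make no claim about the concentration results in Section 4.4 of the source paper. Can joint moments of several frequencies give sharp tail bounds?
- Proposition 5 computes the variance of the recursive sketch only for $p=2$ and $\mathbf{x}=\mathbf{y}$. Is there a comparably simple exact formula for deeper trees?

## References

T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. In *SODA*, pp. 141–160, 2020. Lemma numbering follows arXiv:1909.01410.

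N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147, 1999.

Anonymous. Variance reduction in sketching algorithms via complex random variables. Manuscript under double-blind review, n.d.

H. Avron, H. L. Nguyễn, and D. P. Woodruff. Subspace embeddings for the polynomial kernel. In *Advances in Neural Information Processing Systems*, pp. 2258–2266, 2014.

V. Braverman, K.-M. Chung, Z. Liu, M. Mitzenmacher, and R. Ostrovsky. AMS without 4-wise independence on product domains. arXiv:0806.4790, 2010.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312(1):3–15, 2004.

M. Heddes, I. Nunes, T. Givargis, and A. Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.

M. A. Khan, R. Pratap, and A. Sharma. Accurate trace estimation with fewer random bits via Recursive TensorSketch. arXiv:2609.18577, 2026.

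R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 5(3), Article 9, 2013.

N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. In *KDD*, pp. 239–247, 2013.

N. Pham and R. Pagh. Tensor Sketch: Fast and scalable polynomial kernel approximation. arXiv:2505.08146, 2025.

A. Sharma, M. A. Khan, R. Pratap, and K. Kang. Improving TensorSketch using complex random variables. In *UAI*, PMLR 337:6178–6203, 2026. arXiv:2608.10523.

J. Wacker, R. Ohana, and M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. In *AISTATS*, PMLR 206:5181–5212, 2023.

J. Wacker, M. Kanagawa, and M. Filippone. Improved random features for dot product kernels. *Journal of Machine Learning Research*, 25(235):1–75, 2024.
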